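# On Vector Scheduling in Fixed Dimension: A Short Proof of the Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *vector scheduling* problem asks for an assignment of $n$ nonnegative $d$-dimensional vectors to $m$ identical machines that minimizes the largest load in any coordinate of any machine. Chekuri and Khanna showed that it has a $(1+\epsilon)$-approximation running in $(nd/\epsilon)^{O(s)}$ time, where $s=O((\ln(d/\epsilon)/\epsilon)^d)$. We give a short, elementary proof of this theorem. Each vector is rounded once, and two equal vectors are merged whenever there are more copies than machines. The small vectors can then be placed without regard to the large ones. The proof uses no linear program and no guess of the optimum. With the Steinitz lemma as one further ingredient, the running time improves to $(nd)^{O(1)}+m\cdot 2^{(1/\epsilon)^{O(d)}}$ arithmetic operations for $0<\epsilon\le 1/2$.

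**Keywords:** Vector scheduling, multiprocessor scheduling, approximation schemes, pigeonhole principle.

**AMS Subject Classification:** 68W25, 68Q25.

## 1 Introduction

Multiprocessor scheduling is a standard example of a problem with a polynomial time approximation scheme (PTAS). The scheme of Hochbaum and Shmoys [9] rounds the large jobs, schedules them by dynamic programming, and adds the small jobs greedily. The last step fails when jobs are vectors, because a machine may have room in one coordinate and none in another. The main theorem of Chekuri and Khanna [5, Theorem 1] is that a PTAS nevertheless exists in every fixed dimension. Much of the work in their proof, and in later ones, goes into making the small vectors fit beside the large ones.

In this paper we avoid that work. Among $m+1$ equal jobs, two share a machine in every schedule, so two can be merged in advance at no cost. We round the vectors to a set that is closed under doubling, and merge until at most $m$ jobs of each type remain. Each machine then needs to take at most one small job of each type. The sizes of these jobs form a geometric series with a negligible sum, so no room has to be reserved for them.

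### 1.1 Problem Definition

**Definition 1.1 (Vector Scheduling (VS))** *An instance $I$ consists of rational vectors $p_1,\ldots,p_n\in[0,\infty)^d$, called jobs, and a number $m$ of machines. A schedule partitions the jobs into $m$ possibly empty sets $A_1,\ldots,A_m$. The height of a set $A$ is $\|\sum_{j\in A}p_j\|_\infty$, and the height of a schedule is the largest height of its sets. The goal is a schedule of the least possible height, $\mathrm{OPT}(I)$.*

We may assume that no job is zero and that $m\le n$. We take $0<\epsilon\le 1/2$, since a larger $\epsilon$ can be replaced by $1/2$. The constants in our $O(\cdot)$ bounds are absolute. Running times count arithmetic operations, including $\lceil x\rceil$ and $\lfloor\log_2x\rfloor$. Counting bit operations instead adds a polynomial in the input length to our bounds.

### 1.2 Related Work and Our Results

**Earlier proofs:** Chekuri and Khanna [5] guess the optimum, set relatively small coordinates to zero, and round the large vectors. They then enumerate the ways of dividing the machines' capacities between large and small vectors. For each division they run a dynamic program for the large vectors and round a vertex of a linear program for the small ones.

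Bansal, Oosterwijk, Vredeveld and van der Zwaan [2] use a mixed integer program to obtain the running time $2^{(1/\epsilon)^{O(d\log\log d)}}+O(nd)$. Extensions to several machine types use iterative LP rounding [4] or mixed integer programming [11].

The closest earlier proof that we know is that of Epstein and Tassa [7], which covers more general objectives and also ends in a dynamic program. After truncating coordinates, it groups the small vectors by rounded direction and replaces each group by artificial vectors of equal length, as Alon et al. [1] do in one dimension. The large vectors are rounded separately. The replacement preserves loads only approximately, so schedules must be converted in both directions, with an error estimate for each.

**Our results:** Theorem 1 is the theorem of [5], with the same guarantee and time bound. Our proof has one rounding rule for all vectors, followed by a reduction that preserves the optimum exactly. It relies on no result from the literature. Table 1 compares the approaches.

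Theorem 2 is a supplement. It lowers the exponent $O(d\log\log d)$ of [2] to $O(d)$, although it does not retain their additive $O(nd)$ dependence on $n$.

| Proof | Small vectors | Optimization tools |
|---|---|---|
| Chekuri and Khanna [5] | LP rounding into guessed capacities | dynamic and linear programming |
| Epstein and Tassa [7] | approximate exchange with artificial vectors | dynamic programming |
| Bansal et al. [2] | rounding of a fractional assignment | mixed integer programming |
| This paper | at most one of each type per machine | dynamic programming |

Table 1: Approximation schemes for vector scheduling in fixed dimension.

**Sources of the ideas:** The individual ingredients have precedents.

- For $m=2$ and $d=1$, our merging rule is the familiar reduction of multiplicities in Subset Sum; see Koiliaris and Xu [12]. Doubling of this kind goes back at least to Lawler [13].
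- For scalar scheduling, Berndt, Deppert, Jansen and Rohwedder [3] round within dyadic intervals, so that certain pairs of jobs on one machine can be treated as a single job. They use this to compress an integer program.
- Charging coordinate errors to the $\ell_1$ norm appears in [5, Lemma 2.1]. Hwang [10, Section 7] rounds relative to an $\ell_1$ weight in a scheme for a fixed number of machines.
- The dynamic program is the standard one [9]. Its acceleration in Theorem 2 follows Eisenbrand and Weismantel [6].

Our contribution is the observation that this rounding and merging, taken together, remove the interaction between small and large vectors.

### 1.3 Organization

Section 2.1 contains the whole proof of the main theorem. Section 2.2 gives the faster version, and Section 3 concludes.

## 2 Algorithms for Vector Scheduling

For a vector $x\ge0$, let $x^i$ be its $i$th coordinate and let $\mu(x)=\frac1d\sum_i x^i$ be its average coordinate. The map $\mu$ is linear, and $\mu(x)\le\|x\|_\infty\le d\,\mu(x)$. We fix $k=\lceil 3/\epsilon\rceil$.

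### 2.1 A PTAS for fixed $d$

We write each job in floating point form, with one exponent shared by all its coordinates. The possible mantissas are
$$Z=\{z\in\mathbb Z_{\ge0}^d:\ k\le\mu(z)\le 3k\}.$$
The coordinates of a mantissa sum to at most $3kd$, and $3k+1\le 11/\epsilon$. Hence
$$N:=|Z|\le\binom{3kd+d}{d}\le\big(e(3k+1)\big)^d\le(30/\epsilon)^d. \tag{1}$$
A *type* is a pair $(\ell,z)\in\mathbb Z\times Z$, and $\ell$ is its *level*. A job of this type is the vector $2^\ell z$, whose height satisfies
$$k\,2^\ell\le\|2^\ell z\|_\infty\le 3kd\,2^\ell. \tag{2}$$

**Rounding Step:** For each job $p_j$, take the integer $\ell$ with $k2^\ell\le\mu(p_j)<2k2^\ell$, and round every coordinate of $p_j$ up to a multiple of $2^\ell$. The result is a vector $q_j=2^\ell z$ with $k\le\mu(z)<2k+1$, so $z\in Z$. Give this job the type $(\ell,z)$, and call the rounded instance $I'$.

**Lemma 2.1** *A schedule of height $T$ in $I$ has height between $T$ and $(1+1/k)T$ in $I'$.*

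*Proof.* Since $2^\ell\le\mu(p_j)/k$, we have $p_j^i\le q_j^i\le p_j^i+\mu(p_j)/k$. Sum this over the jobs of one machine, and let $P$ and $Q$ be its load vectors in $I$ and $I'$. For every coordinate $i$ we get
$$P^i\le Q^i\le P^i+\mu(P)/k\le(1+1/k)\|P\|_\infty. \qquad\square$$

**Merging Step:** While some type $(\ell,z)$ has more than $m$ jobs, replace two of them by their sum, a job of type $(\ell+1,z)$. Each merge lowers the number of jobs, so there are fewer than $n$ merges. The resulting instance $I''$ has at most $m$ jobs of each type.

**Lemma 2.2** *Every schedule for $I''$ yields a schedule for $I'$ of the same height, and $\mathrm{OPT}(I'')=\mathrm{OPT}(I')$.*

*Proof.* It suffices to consider one merge. Splitting the merged job on its machine changes no load. Conversely, every schedule for the instance before the merge puts two jobs of type $(\ell,z)$ on one machine, because there are more than $m$ of them. These jobs are all equal, so we can rename them to make that pair the one being merged. $\square$

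**Large versus Small Vectors:** Let $h$ be the highest level of a job in $I''$. By (2),
$$2^h\le \mathrm{OPT}(I'')/k. \tag{3}$$
Put $t=\lceil\log_2(6kdN)\rceil$. Call a job of $I''$ *small* if its level is at most $h-t$, and *large* otherwise. There are $K=tN$ possible types of large job. We schedule the two kinds independently.

**Packing the small vectors:** We apply the following lemma with $r=h-t$.

**Lemma 2.3** *Let $r$ be an integer. Schedule the jobs of $I''$ of level at most $r$ by sending the $i$th job of each type to machine $i$. This schedule has height at most $2^{r+t}$.*

*Proof.* No type has more than $m$ jobs, so the schedule is well defined. A machine receives at most $N$ jobs of each level. By (2), its height is at most
$$\sum_{\ell\le r}N\cdot 3kd\,2^\ell=6kdN\,2^r\le 2^{r+t}. \qquad\square$$

**Packing the large vectors:** These have few types and can be scheduled exactly.

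**Lemma 2.4** *An optimal schedule for the large jobs can be found in $(m+1)^{O(K)}$ time.*

*Proof.* Let $b\in\{0,\ldots,m\}^K$ count the large jobs of each type. A set of large jobs is described by an integer vector $a$ with $0\le a\le b$, which determines its height $H(a)$. The least height $f_i(a)$ of a schedule for this set on $i$ machines satisfies
$$f_1(a)=H(a),\qquad f_i(a)=\min_{0\le a'\le a}\max\{f_{i-1}(a'),\,H(a-a')\}. \tag{4}$$
Computing $f_m(b)$ involves at most $m(m+1)^{2K}$ terms, each costing $O(Kd)$ operations. Also $d\le N\le K$, because $Z$ contains $kd$ times each unit vector. This gives the time bound, and tracing back the minimizers gives the schedule. $\square$

The main theorem follows by laying one schedule on top of the other.

**Theorem 1 (Chekuri and Khanna [5])** *For every $d\ge1$ and $0<\epsilon\le1/2$, the VS problem has a deterministic $(1+\epsilon)$-approximation algorithm with running time $(nd/\epsilon)^{O(s)}$, where $s=O\big((\frac{\ln(d/\epsilon)}{\epsilon})^d\big)$.*

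*Proof.* Round and merge. Then schedule the large jobs by Lemma 2.4 and the small jobs by Lemma 2.3. On each machine the large jobs have height at most $\mathrm{OPT}(I'')$, and the small jobs have height at most $2^h$. By (3) and Lemmas 2.2 and 2.1, the combined height is at most
$$(1+1/k)\,\mathrm{OPT}(I'')\le(1+1/k)^2\,\mathrm{OPT}(I)\le(1+3/k)\,\mathrm{OPT}(I)\le(1+\epsilon)\,\mathrm{OPT}(I).$$
By the same two lemmas, undoing the merges and the rounding does not increase the height.

The running time is $(nd)^{O(1)}+(m+1)^{O(K)}$, which is $(nd/\epsilon)^{O(K)}$. From (1) we have $t=O(d\ln(1/\epsilon))$, and so
$$K=O\big(d\,(30/\epsilon)^d\ln(1/\epsilon)\big)=O\left(\frac{d\,30^d}{(\ln 2d)^{d-1}}\cdot\Big(\frac{\ln(d/\epsilon)}{\epsilon}\Big)^d\right).$$
The factor $d\,30^d/(\ln 2d)^{d-1}$ depends only on $d$ and tends to zero as $d$ grows. It is therefore bounded by an absolute constant, and we may take $s=K$. $\square$

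### 2.2 A Faster Scheme

The recurrence (4) visits more states than it needs. To restrict them we use the Steinitz lemma, in the form proved by Grinberg and Sevast'yanov [8].

**Proposition 1 ([8])** *Suppose $x_1,\ldots,x_m\in\mathbb R^K$ sum to zero and $\|x_i\|_\infty\le\Delta$ for all $i$. Then they can be ordered so that every partial sum has $\ell_\infty$ norm at most $K\Delta$.*

**Theorem 2** *For every $d\ge1$ and $0<\epsilon\le1/2$, the VS problem has a deterministic $(1+\epsilon)$-approximation algorithm with running time*
$$(nd)^{O(1)}+m\cdot2^{O\left(d^2(30/\epsilon)^d\ln^2(1/\epsilon)\right)}.$$
*In particular, the running time is $(nd)^{O(1)}+m\cdot 2^{(1/\epsilon)^{O(d)}}$.*

*Proof.* We change only the computation in Lemma 2.4. Fix an optimal schedule for the large jobs, and let $c_i\in\mathbb Z_{\ge0}^K$ count the jobs of each type on machine $i$. By Lemma 2.3 with $r=h$, this schedule has height at most $2^{h+t}$. By (2), each large job has height at least $2^{h-t}$. A machine therefore holds at most $4^t$ jobs of any one type.

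It follows that all the $c_i$, and their average $b/m$, lie in $[0,4^t]^K$. Apply Proposition 1 to the vectors $c_i-b/m$ with $\Delta=4^t$. After the machines are renumbered, each partial sum $c_1+\cdots+c_i$ belongs to
$$W_i=\{a\in\mathbb Z^K:\ 0\le a\le b,\ \ \|a-ib/m\|_\infty\le K4^t\}.$$

Now evaluate (4) only for $a\in W_i$ and $a'\in W_{i-1}$, taking an empty minimum to be $\infty$. Every finite value is the height of an actual schedule, and the partial sums of the optimal schedule are still available. The value computed for $f_m(b)$ is therefore still the optimum.

Each $W_i$ is a box with at most $(2K4^t+1)^K$ integer points. Since $K=tN\le4^t$, this number is $2^{O(tK)}$, and the recurrence takes $m\cdot2^{O(tK)}$ time. Finally, (1) gives $tK=t^2N=O(d^2(30/\epsilon)^d\ln^2(1/\epsilon))$. $\square$

## 3 Conclusions

The approximation scheme for vector scheduling follows from one rounding, the pigeonhole principle, a geometric series, and the standard dynamic program. The argument concerns identical machines and the maximum load. It uses the freedom to exceed the optimal height slightly, so it does not give a scheme for vector bin packing, where capacities are strict. It would be interesting to know whether merging also shortens the proofs for several machine types [4, 11] and for the more general objectives of [7].
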